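\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\rbb{\mathbb{R}}
\def\im{\mathbf{i}}

\title{\LARGE \bf A Short Proof of Time Averaged Consensus in a Direct Coupled Quantum Observer Network for a Single Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Petersen's consensus theorem for a qubit with zero Hamiltonian which is directly coupled to a network of quantum harmonic oscillators. The couplings follow a connected undirected graph with positive weights, and each oscillator is tuned to the weighted degree of its node. The theorem states that the time average of every oscillator output converges to a chosen qubit observable. We obtain it from one energy identity for the time integral of the estimation error and the triangle inequality along a path. No positive definiteness lemma, eigenvalue, matrix exponential or matrix inverse is needed.
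\end{abstract}

\section{Introduction}
Consensus problems ask when locally coupled agents come to agree on a common value; e.g., see \cite{LZHD14} for classical networks and \cite{TMS14} for quantum networks. In a coherent observer problem, that value is an observable of a quantum plant, and the agents are themselves quantum systems. The papers \cite{PET14A,PET14B} introduced observers which interact with the plant through a Hamiltonian alone. Such observers are undamped, and so their convergence is measured by time averages. In \cite{PET15}, Petersen constructed a network of oscillators on an arbitrary connected graph which reaches a time averaged consensus on an observable of a qubit with zero Hamiltonian. Chains of oscillators observing an oscillator plant are treated in \cite{PET15C,PH17}.

The proofs in \cite{PET15,PET15C,PH17} share three stages. First, the $2N\times 2N$ Hamiltonian matrix of the $N$ oscillators is shown to be positive definite. In \cite{PET15}, this requires a comparison matrix, a splitting of that matrix, and the null space of the Laplacian of a possibly disconnected subgraph. Second, the matrix exponential which defines the dynamics is bounded. Third, this exponential is integrated by inverting its generator. The last two stages can be replaced by a diagonalization, as in \cite[Section 2]{VP18}, once the first is known. (We were unable to consult the journal paper \cite{PET17} on networks for linear plants, and make no comparison with it.)

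We prove Theorem 1 of \cite{PET15} by working directly with the quantity to be bounded, the time integral of the estimation error. It moves like a network of masses and springs, pinned at the plant node and subject to a constant force. The energy in the springs is quadratic in the displacement, while the work done by the force is linear. Hence the displacement is bounded, and this one estimate replaces all three stages.

The network, the theorem, and the observation that the plant output is conserved are due to \cite{PET15}. Applying an energy identity to the time integral of a solution is a known device for wave equations. It was used by Ikehata and Matsuyama \cite{IM02}, modifying an argument of Morawetz \cite{MOR61}; see also \cite{IKE22}. Our path estimate is the usual argument for a discrete Poincar\'e inequality. The contribution here is to apply these ideas to the observer network. No result from the cited papers is assumed.

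\section{Quantum Systems}
\noindent{\bf Quantum Plant}

The plant variables are the spin operators $x_p=(\sigma_1,\sigma_2,\sigma_3)^T$, given at time zero by the Pauli matrices. The plant has Hamiltonian $r_p^Tx_p$, where $r_p\in\rbb^3$. The observable to be estimated is $z_p=C_px_p$, where $C_p\in\rbb^{1\times3}$.

\medskip
\noindent{\bf Quantum Observer Network}

The observer has $N$ elements. Element $j$ has variables $x_{oj}=(q_j,p_j)^T$ with $[q_j,p_j]=2\im$, and output $z_{oj}=C_{oj}x_{oj}$, where $C_{oj}\in\rbb^{1\times2}$. These variables commute with those of the plant and of the other elements. For $\beta\in\rbb^2$, the commutation relation gives
\begin{equation}\label{ccr}
[x_{oj},\beta^Tx_{oj}]=2\im J\beta,\quad
[x_{oj},\tfrac12x_{oj}^Tx_{oj}]=2\im Jx_{oj},
\end{equation}
where $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

The interconnection is specified by a connected undirected graph $(\mathcal G,E)$ without loops on the nodes $0,1,\ldots,N$. Node $0$ represents the plant. The total Hamiltonian is
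\begin{align}
\mathcal H_a={}&r_p^Tx_p+\frac12\sum_{j=1}^Nx_{oj}^TR_{oj}x_{oj}\nonumber\\
&+\frac12\sum_{i,j=1}^Nx_{oi}^TR_{cij}x_{oj}
+\sum_{j=1}^Nx_p^TR_{c0j}x_{oj},\label{Ha}
\end{align}
where the matrices are real, $R_{oj}$ is symmetric, and $R_{cij}=0$ unless $\{i,j\}\in E$. Each observable $X$ evolves according to $\dot X=-\im[X,\mathcal H_a]$, and this evolution preserves the commutation relations; e.g., see \cite{JNP08,PET15}. As usual, identities between unbounded operators are read on a common invariant domain.

\begin{definition}[\cite{PET15}]\label{D1}
The network achieves \emph{time averaged consensus convergence} if, for $j=1,\ldots,N$,
\begin{equation}\label{goal}
\lim_{T\to\infty}\frac1T\int_0^T\big(z_{oj}(t)-z_p(t)\big)\,dt=0.
\end{equation}
\end{definition}

For the networks below, the integrand stays in the finite dimensional space
\[
V=\mathrm{span}_{\rbb}\{z_p(0),q_1(0),p_1(0),\ldots,q_N(0),p_N(0)\},
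\]
and the limit is taken in $V$. Thus, as in \cite{PET15}, the coefficient of each initial variable tends to zero. Convergence in mean square is covered in Remark \ref{R2}.

\section{Consensus in the Direct Coupling Coherent Quantum Observer Network}
We first recall the construction of \cite{PET15}. Let $r_p=0$ and fix a non-zero $\alpha\in\rbb^2$. Choose weights $\mu_{ij}=\mu_{ji}$, $0\le i,j\le N$, which are positive on the edges and zero elsewhere, and put $\tilde\mu_{ij}=\|\alpha\|^2\mu_{ij}$. For $i,j=1,\ldots,N$, set
\begin{equation}\label{design}
\begin{aligned}
R_{cij}&=-\mu_{ij}\alpha\alpha^T,&R_{c0j}&=-\mu_{0j}C_p^T\alpha^T,\\
R_{oj}&=\omega_jI,&C_{oj}&=\alpha^T,
\end{aligned}
\end{equation}
where
\begin{equation}\label{tuning}
\omega_j=\sum_{i=0}^N\tilde\mu_{ij}>0.
\end{equation}

Write $z_0=z_p$ and $z_j=z_{oj}=\alpha^Tx_{oj}$. Then (\ref{Ha}) becomes
\[
\mathcal H_a=\frac12\sum_{j=1}^N\omega_jx_{oj}^Tx_{oj}
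-\frac12\sum_{i,j=0}^N\mu_{ij}z_iz_j.
\]
Since $z_0$ commutes with every term, it is constant in time. Also, (\ref{ccr}) gives
\begin{equation}\label{xdot}
\dot x_{oj}=2\omega_jJx_{oj}-2J\alpha\sum_{i=0}^N\mu_{ij}z_i.
\end{equation}
Together with $\dot z_0=0$, this is a closed linear system with real coefficients, so its variables remain in $V$.

Let $w_j=\alpha^TJx_{oj}$ be the quadrature conjugate to $z_j$. Multiply (\ref{xdot}) on the left by $\alpha^T$ and by $\alpha^TJ$. Using $\alpha^TJ\alpha=0$, $J^2=-I$ and (\ref{tuning}), we find
\begin{equation}\label{springs}
\dot z_j=2\omega_jw_j,\qquad
\dot w_j=2\sum_{i=0}^N\tilde\mu_{ij}(z_i-z_j)
\end{equation}
for $j=1,\ldots,N$. Now introduce the integrated errors
\[
u_j(t)=\int_0^t\big(z_j(s)-z_0\big)\,ds,\qquad j=0,\ldots,N,
\]
so that $u_0\equiv0$. To prove (\ref{goal}), it suffices to show that they are bounded. Fix any inner product $\langle\cdot,\cdot\rangle$ on $V$, with norm $|\cdot|$. In sums over $E$, each edge is counted once.

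\begin{lemma}\label{L1}
The following quantity does not depend on $t$:
\begin{equation}\label{energy}
\sum_{j=1}^N\frac{|\dot u_j|^2}{4\omega_j}
+\!\sum_{\{i,j\}\in E}\!\tilde\mu_{ij}|u_i-u_j|^2
-\sum_{j=1}^N\langle w_j(0),u_j\rangle.
\end{equation}
\end{lemma}

\begin{proof}
The first equation in (\ref{springs}) says that $w_j=\ddot u_j/(2\omega_j)$. Hence, integrating the second from $0$ to $t$ gives
\[
\frac{\ddot u_j}{2\omega_j}+2\sum_{i=0}^N\tilde\mu_{ij}(u_j-u_i)-w_j(0)=0.
\]
Take the inner product with $\dot u_j$ and sum over $j=1,\ldots,N$. Since $\dot u_0=0$, the double sum may be extended to $j=0$. The two ends of an edge $\{i,j\}$ then contribute $2\tilde\mu_{ij}\langle u_j-u_i,\dot u_j-\dot u_i\rangle$ in total. The resulting equation says that the derivative of (\ref{energy}) is zero.
\end{proof}

Define the constants
\[
a=\sum_{j=1}^N\frac{|z_j(0)-z_0|^2}{4\omega_j},\qquad
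b=\sum_{j=1}^N|w_j(0)|,
\]
and note that $a$ is the value of (\ref{energy}) at $t=0$. Let $m>0$ be the least $\tilde\mu_{ij}$ on an edge, and let $d\le N$ be the greatest graph distance from node $0$.

Fix $T>0$ and let $M=\max_{1\le j\le N}|u_j(T)|$. A node attaining this maximum is joined to node $0$ by a path with at most $d$ edges. Since $u_0=0$, the triangle inequality shows that $|u_i(T)-u_j(T)|\ge M/d$ on some edge of this path. Keep only that edge in the second sum of (\ref{energy}), and discard the first sum, which is non-negative. Lemma \ref{L1} then gives
\[
\frac{m}{d^2}M^2\le a+bM.
\]
Therefore $M\le d^2b/m+d\sqrt{a/m}$, whatever the value of $T$. Dividing by $T$ completes the proof of the following theorem.

\begin{theorem}\label{T1}
Let the qubit plant have $r_p=0$, and let $(\mathcal G,E)$ be connected. For any $\alpha\neq0$ and any symmetric positive edge weights, the network (\ref{design}), (\ref{tuning}) achieves time averaged consensus convergence. Moreover, $z_p$ is constant, and for all $T>0$ and $j=1,\ldots,N$,
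\begin{equation}\label{rate}
\left|\frac1T\int_0^Tz_{oj}(t)\,dt-z_p\right|
\le\frac1T\left(\frac{d^2b}{m}+d\sqrt{\frac am}\right).
\end{equation}
\end{theorem}

\begin{remark}\label{R1}
Our hypotheses are conditions (19)--(21), (26)--(28), (30) and (31) of \cite{PET15}, with $\alpha=\alpha_1$. Condition (21) is printed there as $C_{oi}=C_p$, which equates matrices of different sizes. We have used $C_{oi}=\alpha_1^T$, as equation (34) of that paper does. The requirement $\omega_j>0$ of \cite{PET15} forces $\alpha\neq0$, and $\mu_{0j}>0$ on edges is assumed in its Remark 2 and in the proof of its Lemma 1. Thus Theorem \ref{T1} contains the whole of \cite[Theorem 1]{PET15}. The rate $1/T$ is implicit in the proof given there, with a constant involving the extreme eigenvalues and the inverse of the Hamiltonian matrix.
\end{remark}

\begin{remark}\label{R2}
The proof of (\ref{rate}) remains valid for a positive semidefinite inner product. If $\rho$ is an initial state in which the variables have finite second moments, we may therefore take $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{Tr}(\rho XY)$. Then (\ref{rate}) bounds the root mean square error of the time averaged output in the state $\rho$.
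\end{remark}

\begin{remark}\label{R3}
The spin commutation relations were never used. The argument needs only that $z_p$ commutes with the plant Hamiltonian and with the observer variables. Hence it also applies when $r_p$ is a multiple of $C_p^T$. Taking $z_p$ to be a quadrature of an oscillator plant with zero Hamiltonian, and the graph to be a chain, it proves \cite[Theorem 1]{PET15C} as well.
\end{remark}

\section{Illustrative Example}
The network simulated in \cite{PET15} provides a check on these calculations. It has $N=5$, $z_p=\sigma_1$, $\alpha=[1~~0]^T$, and unit weights on the complete graph. Thus $\omega_j=5$, $z_j=q_j$, $w_j=p_j$ and $d=m=1$. For the errors $e_j=q_j-\sigma_1$, equation (\ref{springs}) gives
\[
\dot e_j=10p_j,\qquad \ddot e_j=100\bar e-120e_j,
\]
where a bar denotes the mean over the five elements. So $\bar e$ oscillates with frequency $\nu_1=\sqrt{20}$, and $e_j-\bar e$ with frequency $\nu_2=\sqrt{120}$. Integration yields
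\begin{align*}
u_j(T)={}&\frac{\sin\nu_1T}{\nu_1}(\bar q-\sigma_1)+\frac{1-\cos\nu_1T}{2}\,\bar p\\
&+\frac{\sin\nu_2T}{\nu_2}(q_j-\bar q)+\frac{1-\cos\nu_2T}{12}(p_j-\bar p),
\end{align*}
with all operators on the right taken at time zero. The coefficients are bounded in $T$, as the proof predicts.

Suppose the oscillators start in the vacuum state and the qubit in any state, and use the norm of Remark \ref{R2}. Then $a=1/2$ and $b=5$, so (\ref{rate}) bounds the root mean square error by $5.71/T$. The explicit solution improves this to $0.54/T$ for this particular network, and shows that the order $1/T$ cannot be improved.

\end{document}
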